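# Learning to Offload Where the Two Thresholds Meet: Exact Regret under Asymmetric Misclassification Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical inference (HI), a device either classifies a sample locally or pays to offload it, and only offloading reveals the label. Under asymmetric misclassification costs, the optimal policy offloads between two confidence thresholds. These thresholds meet when the mean offloading cost $\gamma$ reaches a critical value $\gamma_c$. We ask how a learner should offload as this region closes, and what learning then costs. For smooth calibration functions and finely resolved scores, we determine the optimal regret, including its leading constant, throughout the transition and at every higher cost. It is the least action of a radial Kepler orbit. At $\gamma=\gamma_c$ it is $\frac32(\pi/2)^{2/3}\gamma_c(\rho T)^{1/3}$, where $\rho$ is the density of the posterior at the class boundary. An algorithm that explores by discounting the offloading cost attains it. We also show that an unknown, noisy offloading cost strictly raises the constant in the transition, and that an uncertain horizon raises the critical constant by the factor $(12/\pi^2)^{1/3}$.

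## 1. Introduction

An HI device uses the confidence score of a small local model to decide which samples to send to a server. Suppose false positives cost $\delta_1$ and false negatives cost $\delta_{-1}$. An oracle then accepts class 0 at low scores, accepts class 1 at high scores, and offloads in an *ambiguous region* between them (Moothedath et al., 2026). Anonymous (2026) showed that the algorithm HI-LCB-2D learns this policy with $O(\log T)$ regret on a fixed set of score levels with positive gaps. Its bound has one term for each threshold.

The ambiguous region also supplies labels at no regret. That supply shrinks as offloading becomes more expensive, and it vanishes at
$$\gamma_c=\frac{\delta_1\delta_{-1}}{\delta_1+\delta_{-1}}.$$
Near this cost, the thresholds are closer to each other than the learner can resolve, so they cannot be learned separately. Labels collected slowly, from a narrow window, are nearly free. Labels collected quickly require a wide and expensive window.

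This leads to our question: how wide should the learner keep a region that the oracle is closing, and what regret results? *We answer it down to the leading constant.*

### 1.1. Contributions

We reduce the problem to a deterministic scheduling problem and solve it (Section 3). We propose HI-Discount, which follows the optimal schedule without knowing the calibration function or the score distribution (Section 4). We prove that it is locally minimax optimal up to a factor $1+o(1)$ (Section 5, Theorem 5.1).

Write $\kappa=\gamma/\gamma_c-1$. A single formula covers the transition and has the following special cases.

| Offloading cost | Optimal regret, up to $1+o(1)$ |
|---|---|
| $T^{-1/3}\ll-\kappa\le T^{-1/3+0.01}$ | $\gamma_c\ln(\rho T\lvert\kappa\rvert^3)/(2\lvert\kappa\rvert)$ |
| $\gamma=\gamma_c$ | $\frac32(\pi/2)^{2/3}\,\gamma_c\,(\rho T)^{1/3}$ |
| fixed $\gamma>\gamma_c$ | $\sqrt{2\gamma_c(\gamma-\gamma_c)\rho T}$ |

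One policy attains the last two rows without knowing $\gamma$ (Theorem 5.2). With Bernoulli offloading costs, however, no policy unaware of $\gamma$ is optimal at two different points of the transition (Theorem 5.3). We also find the exact price of an uncertain horizon at $\gamma_c$ (Theorem 5.4).

**Remark 1.1 (Technical Novelty).** The lower bound must cover policies that choose arbitrary offloading sets at data-dependent times, without losing a constant factor. We compare each decision with the Bayes decision at a discounted offloading cost. When the discount follows the Kepler orbit, it cancels the benefit of every label that the policy buys. The remaining bound does not depend on the policy. The same discount drives our algorithm.

### 1.2. Related Work

**Online learning for hierarchical inference.** Chattopadhyay et al. (2025) introduced the monotone accuracy model and proved gap-dependent logarithmic regret for symmetric costs. Moothedath et al. (2026) identified $\gamma_c$ and the two-threshold rule, which extends that of Chow (1970). They proved $O(T^{2/3})$ regret without stochastic assumptions.

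We use the model of Anonymous (2026), whose analysis assumes $\gamma<\gamma_c$ and pays order $\log T$ for every level outside the ambiguous region. That bound is strongest when the number of levels stays fixed as $T$ grows. We study at least $T^{2/5}$ levels, where it is at least of order $T^{2/5}\log T$.

**Bandits with covariates and selective sampling.** Goldenshluger and Zeevi (2009) obtained logarithmic regret for the one-armed bandit of Woodroofe (1979). They assume that the oracle uses the informative arm with positive probability, which is the assumption that fails at $\gamma_c$. The use of the van Trees inequality for regret lower bounds comes from this literature.

Gangrade et al. (2021) study trade-offs between mistakes and abstentions when only abstention reveals labels. Cui et al. (2026) study query schedules for online active learning, including a price per query.

**Optimal exploration schedules.** When information has a linear price, it is best bought at once, and regret is of order $\sqrt T$. Colin et al. (2022) show this in an approximate regret model for adaptive control. Sharp constants for a linear probing cost appear in arXiv:2612.11287. Our last table row is the HI counterpart of those results, and its exponent is also suggested by active learning rates (Castro and Nowak, 2008).

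Near $\gamma_c$ the price is quadratic in the labeling rate. Moscarini and Smith (2001) studied convex information costs in a two-hypothesis stopping problem. To our knowledge, the transition formula below and the sharp constants for HI are new.

**Stochastic approximation.** Our threshold update is a Robbins–Monro (1951) recursion with an estimated slope, in the spirit of Lai and Robbins (1979).

## 2. System Model and Problem Formulation

**Per-sample decision.** Scores and labels $(\phi_t,y_t)\in[0,1]\times\{0,1\}$ are i.i.d. The calibration function $f(\phi)=\mathrm P\{y_t=1\mid\phi_t=\phi\}$ is non-decreasing. After seeing $\phi_t$, the device accepts class 0, accepts class 1, or offloads.

Offloading costs $\Gamma_t\in[0,1]$, gives the correct answer, and reveals $(y_t,\Gamma_t)$. Local decisions reveal nothing. The costs $\Gamma_t$ are i.i.d. with mean $\gamma$ and independent of the samples. We fix $0<\gamma_0<\gamma_c<1$ and assume $\gamma\in[\gamma_0,1]$.

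**Costs and regret.** Put $D=\delta_1+\delta_{-1}$ and $p=\delta_1/D$, so that $\gamma_c=Dp(1-p)$. Write $\kappa_\pm=\max\{\pm\kappa,0\}$. The three expected costs at score $\phi$ are
$$L_0=\gamma_c+\delta_{-1}(f(\phi)-p),\qquad L_1=\gamma_c-\delta_1(f(\phi)-p),\qquad L_{\rm off}=\gamma_c(1+\kappa).\tag{1}$$
Let $\mathcal C(g)=\mathbb E\min\{L_0,L_1,g\}$ be the oracle's cost when offloading costs $g$. Since $\min\{L_0,L_1\}\le\gamma_c$, we have $\mathcal C(g)=\mathcal C(\gamma_c)$ for $g\ge\gamma_c$. The regret $R_T$ is the policy's expected total cost minus $T\mathcal C(\gamma)$.

**Regular instances.** An instance is *$B$-regular* if there are an interval $J=[j_0,j_1]\subset[0,1]$ and a function $\mu$ on $J$ such that:

- (a) $f'$ and $\mu$ are $B$-Lipschitz on $J$, with values in $[1/B,B]$;
- (b) $\lvert\mathrm P\{\phi_t\in I\}-\int_I\mu\rvert\le q:=BT^{-2/5}$ for every interval $I\subset J$;
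- (c) $f(j_0)+1/B\le\gamma_0/\delta_{-1}$ and $1-\gamma_0/\delta_1\le f(j_1)-1/B$.

Condition (b) allows continuous scores, as well as scores rounded to $T^{2/5}$ or more equally spaced levels. Condition (c) keeps the thresholds inside $J$. Outside $J$ we assume only monotonicity.

Define the class boundary $z$, the slope $s$, and the boundary density $\rho$ by
$$f(z)=p,\qquad s=f'(z),\qquad \rho=\mu(z)/s.$$

**Conventions.** The instance and $\gamma$ may depend on $T$, which is taken large. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\delta_1,\delta_{-1},\gamma_0,B$. We use the following scales, which we have not optimized:
$$r=T^{-0.04},\quad w=T^{-1/3+0.01},\quad d_{\min}=T^{-0.36},\quad n_0=\lceil T^{0.3}\rceil,\quad \ell=\ln T.$$
We also write $\varepsilon=q^2/r=O(T^{-0.76})$.

## 3. Optimal Offline Schedule

We first compute the cost of a narrow offloading window with width $d$ and location error $e$, both measured in units of $f$.

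**Lemma 3.1 (Cost of a Window).** *Let $d\ge0$ and $|e|+d=O(r)$. Define $a,b$ by $s(a-z)=e-pd$ and $s(b-z)=e+(1-p)d$. Consider the rule that accepts 0 on $[0,a]$, offloads on $(a,b]$, and accepts 1 above $b$. Its expected cost is*
$$\mathcal C(\gamma_c)+\gamma_c\kappa\,\mathrm P\{a<\phi_t\le b\}+(1+O(r))\,\frac\rho2\,(De^2+\gamma_cd^2)+O(\varepsilon).\tag{2}$$
*Moreover,*
$$\mathcal C(\gamma_c)-\mathcal C(\gamma_c(1-d))=(1+O(r))\,\rho\gamma_cd^2/2+O(\varepsilon).\tag{3}$$

The lemma suggests a deterministic problem. A window of width $d$ yields about $\rho d$ labels per round. After $x$ labels, an efficient estimate has $\mathbb Ee^2\approx p(1-p)/x$, so $D\,\mathbb Ee^2\approx\gamma_c/x$. In rescaled time $u=\rho t$, with $S=\rho T$, the regret should therefore be $\gamma_c/2$ times
$$\int_0^S\Big(x'(u)^2+\frac1{x(u)}+2\kappa x'(u)+\kappa_-^2\Big)\,\mathrm du.\tag{4}$$
Up to endpoint terms, this is the action of a body moving radially under inverse-square attraction. Section 5 justifies the reduction.

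**Lemma 3.2 (Optimal Schedule).** *The minimum of (4) over non-decreasing, absolutely continuous $x$ with $x(0)=0$ is*
$$V(S,\kappa)=\min_{n>0}\Big\{\frac Sn+2\kappa n+2\int_0^n\sqrt{\tfrac1x-\tfrac1n+\kappa_-^2}\;\mathrm dx\Big\}.\tag{5}$$
*The minimizer $n^*=n^*(S,\kappa)$ in (5) is unique. An optimal path $X$ moves with speed*
$$d=X'=\sqrt{1/X-1/n^*+\kappa_-^2}\tag{6}$$
*until it reaches $n^*$, and then stays there. For large $S$ and bounded $\kappa$,*
$$c\sqrt S\le n^*\le C(S^{2/3}+\kappa_-S),\qquad V\ge S/n^*.\tag{7}$$

**Remark 3.3 (Special Cases).** For $\kappa\ge0$, formula (5) becomes
$$V=\min_{n>0}\{S/n+2\kappa n+\pi\sqrt n\}.\tag{8}$$
The three terms are the cost of the final estimation error, the premium paid for $n$ labels, and the cost of collecting them gradually. Hence $V(S,0)=3(\pi/2)^{2/3}S^{1/3}$, and $V\sim2\sqrt{2\kappa S}$ for fixed $\kappa>0$.

At $\kappa=0$ the optimal path is half an arch of a rescaled cycloid:
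$$X=\tfrac12n^*(1-\cos\vartheta),\qquad u=\tfrac S\pi(\vartheta-\sin\vartheta),\qquad 0\le\vartheta\le\pi.$$
When $\kappa S^{1/3}\to-\infty$, we have $V\sim\ln(S|\kappa|^3)/|\kappa|$ (Appendix B.2).

## 4. Our Algorithm: HI-Discount

**Design principle.** Given a linear estimate $\hat f(\phi)=p+\hat s(\phi-z_t)$, the algorithm acts as the oracle would if offloading cost $\gamma_c(1-d_t)$. This opens a window of width $d_t$, split in the ratio $p:(1-p)$. The discount $d_t$ follows (6). One discount controls both thresholds, and it has no logarithmic factor.

**Pilot estimates.** The first $n_0$ samples are offloaded. Let $\hat\gamma$ be their mean cost. For each level $\hat v\in\{p,\ \hat\gamma/\delta_{-1},\ 1-\hat\gamma/\delta_1\}$, compute:

- $\hat z$, a minimizer over $x\in[0,1]$ of $\sum_{i\le n_0}(y_i-\hat v)\mathbf 1\{\phi_i\le x\}$;
- $\hat s$, the mean label in $(\hat z,\hat z+r]$ minus the mean label in $(\hat z-r,\hat z]$, divided by $r$;
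- $\hat\rho$, the fraction of pilot scores in $(\hat z,\hat z+r]$, divided by $r\hat s$.

If a required $\hat s$ or $\hat\rho$ is undefined or non-positive, the algorithm acts arbitrarily.

**Trackers.** A tracker estimates $f^{-1}(v)$ from a response $Y_t$ with $\mathbb E[Y_t\mid\phi_t]=f(\phi_t)-v$. Each run has its own clock and starts from $z_1=\hat z$ and $N_0=r^{-2}$.

In round $t$, the tracker has a window $W_t$ of length $d_t/\hat s$ around or adjacent to $z_t$. It updates a nominal label count by $N_t=N_{t-1}+\hat\rho d_t$, and sets
$$z_{t+1}=\Pi\Big[z_t-\frac{\mathbf 1\{\phi_t\in W_t\}}{N_t}\Big(\frac{Y_t}{\hat s}-(\phi_t-z_t)\Big)\Big],\tag{9}$$
where $\Pi$ is the projection onto $[\hat z-r,\hat z+r]$.

**Narrow mode.** Run one tracker with $v=p$, $Y_t=y_t-p$ and
$$W_t=\big(z_t-pd_t/\hat s,\ z_t+(1-p)d_t/\hat s\big].$$
Offload in $W_t$, accept 0 to its left, and accept 1 to its right. Given a value $\hat\kappa$, the *Kepler schedule* is
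$$d_t=\sqrt{\big(1/N_{t-1}-1/\hat n+\hat\kappa_-^2\big)_+},\qquad \hat n=n^*(\hat\rho T,\hat\kappa),\tag{10}$$
with $d_t$ replaced by 0 whenever it is below $d_{\min}$.

**Wide mode.** This mode handles well-separated thresholds. Run two trackers $a_t$ and $b_t$, with responses $y_t-\Gamma_t/\delta_{-1}$ and $y_t-1+\Gamma_t/\delta_1$. Both use $d_t=d:=\min\{w,|\hat\kappa|\}/2$. Their windows are $(a_t,a_t+d/\hat s_a]$ and $(b_t-d/\hat s_b,b_t]$.

Offload in these windows and in $(a_t,b_t]$. Elsewhere, accept 0 if $\phi_t\le a_t$ and accept 1 otherwise.

**Algorithm 1** HI-Discount

**Require:** $\delta_1,\delta_{-1},T$, and optionally $\gamma$.

1. Run the pilot.
2. If $\gamma$ is given, set $\hat\kappa=\kappa$ and go to step 4.
3. Run the narrow mode with $d_t=N_{t-1}^{-1/2}$. Let $k\ge n_0$ count all costs observed so far, and let $\hat\kappa_k$ be their mean divided by $\gamma_c$, minus 1. Before each round:
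   - if $|\hat\kappa_k|\ge\ell/\sqrt k$, stop and set $\hat\kappa=\hat\kappa_k$;
   - otherwise, if $k\ge k_1:=T^{2/3}/\ell^6$, stop and set $\hat\kappa=0$.
4. If $\hat\kappa<-w$, or if step 3 returned $\hat\kappa<0$, run the wide mode. Otherwise start a fresh run of the narrow mode with schedule (10).

After the pilot, the algorithm stores $O(1)$ numbers.

## 5. Regret Analysis

Our lower bounds hold in a shrinking, one-parameter neighborhood of *every* regular instance. Keep the score distribution fixed and define
$$f_\theta=f+\theta\,\psi(f),\qquad \psi(v)=\frac{2v(1-v)}{p(1-p)+v(1-v)},\qquad |\theta|\le T^{-1/5}.\tag{11}$$
These instances are $2B$-regular, with boundary density $\rho(1+O(T^{-1/5}))$. Write $R_T(\theta)$ for the regret under $f_\theta$, and put
$$R_T^*=\tfrac12\gamma_c\,V(\rho T,\kappa).$$

**Theorem 5.1 (Exact Regret).** *Consider a $B$-regular instance with $\kappa\ge-w$.*

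*(i) HI-Discount, given $\gamma$, satisfies $R_T\le(1+O(T^{-0.01}))R_T^*$.*

*(ii) Every policy, even one that knows everything except $\theta$, satisfies $\sup_\theta R_T(\theta)\ge(1-O(T^{-0.01}))R_T^*$.*

*For $\kappa<-w$, HI-Discount, given $\gamma$, has regret $O(T^{0.33})=o(T^{1/3})$.*

*Proof sketch.* The tracker has mean squared error at most $(1+o(1))p(1-p)/N_{t-1}$. By Lemma 3.1, its regret is bounded by a Riemann sum for (4). For the converse, the van Trees inequality bounds the estimation error through the expected number of offloads. That number cancels when decisions are evaluated at the discount (6). Appendix B.3 gives the details. □

Part (i) covers constant offloading costs, since one offload reveals them. We next consider random costs with an unknown mean.

**Theorem 5.2 (Unknown Offloading Cost).** *Let $\lambda=\kappa T^{1/3}$. On $B$-regular instances, HI-Discount without knowledge of $\gamma$ satisfies:*

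*(i) $R_T\le(1+o(1))R_T^*$ if $\lambda=0$ or $\lambda>2\ell^4$;*

*(ii) $R_T=o(T^{1/3})$ if $\lambda<-2\ell^4$;*

*(iii) $R_T=O((1+\lambda^2)T^{1/3})$ for every $\lambda$.*

Thus the exact constant is attained at every fixed $\gamma\ge\gamma_c$. At $\gamma_c$ this uses the test in step 3, which favors one value in the manner of Hodges' estimator. The next theorem shows that such favoritism cannot be avoided.

**Theorem 5.3 (No Uniform Adaptation).** *Fix $\lambda_1<\lambda_2$. There is $c_0>0$, depending also on $\lambda_1,\lambda_2$, with the following property. Take a $B$-regular instance and Bernoulli offloading costs with $\kappa=\kappa_i:=\lambda_i(\rho T)^{-1/3}$, where $i\in\{1,2\}$. Every policy that is not told $i$ has $\sup_\theta R_T(\theta)\ge(1+c_0)R_T^*$ for at least one $i$.*

Finally, we let the horizon range over many scales.

**Theorem 5.4 (Uncertain Horizon).** *Consider a $B$-regular instance with $\gamma=\gamma_c$. The pilot, followed by the narrow mode with $d_t=(2N_{t-1})^{-1/2}$, satisfies*
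$$R_t\le\tfrac12\gamma_c\,K\,(\rho t)^{1/3}\quad\text{for all }t\in[T^{0.95},T]$$
*with $K=9^{2/3}+o(1)$. Any policy that satisfies this bound under every $f_\theta$ has $K\ge9^{2/3}-o(1)$.*

The ratio of $9^{2/3}$ to the known-horizon constant $3(\pi/2)^{2/3}$ is $(12/\pi^2)^{1/3}\approx1.067$.

**Remark 5.5 (Role of Asymmetry).** Equal confidence widths on both sides of the boundary would split the window evenly. In (2) this means $e=(p-\frac12)d$, which replaces $\gamma_cd^2$ by $Dd^2/4$. At $\kappa=0$, the minimum of the corresponding action grows by the factor $(4p(1-p))^{-1/3}$. This factor is unbounded as the penalties become more unequal.

## 6. Numerical Values

Rescaling (4) gives $V(S,\kappa)=S^{1/3}V(1,\kappa S^{1/3})$. The following values are computed from (5).

| $\kappa S^{1/3}$ | $-1$ | $0$ | $1$ | $4$ |
|---|---|---|---|---|
| Action $V/S^{1/3}$ | 2.95 | 4.05 | 5.22 | 7.45 |
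| Offloads $n^*/S^{2/3}$ | 1.41 | 0.74 | 0.48 | 0.30 |
| Fraction of the horizon with an open window | 1 | 1 | 0.53 | 0.26 |

Anonymous (2026) experiments with $\delta_1=0.7$, $\delta_{-1}=1$ and $T=10^5$, for which $\gamma_c\approx0.412$. With $\rho=1$, the critical schedule uses about 1,600 offloads and has $R_T^*\approx39$.

These are values of the leading term, and we report no simulations. Our error bounds decay slowly, so they do not certify Algorithm 1 at this horizon.

## 7. Conclusions

Where the two HI thresholds meet, the optimal learner discounts the offloading cost by an amount $d$ for which $d^2-1/N$ stays constant, $N$ being the number of labels collected. This rule gives the exact leading term of the regret, from the onset of logarithmic growth below $\gamma_c$ to the square-root regime above it.

We have not determined the sharp regret for a fixed $\gamma<\gamma_c$ under our assumptions. We also leave open the best trade-off between points of the transition when $\gamma$ must be learned from noisy costs.

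## A. Detailed Proofs for Regret Analysis

Lemmas A.1–A.4 analyze the algorithm, and Lemma A.5 underlies all three lower bounds. They use Lemmas 3.1 and 3.2, which are proved independently in Appendices B.1 and B.2.

Regret is the expected sum of the bounded, non-negative gaps $L_{\rm action}-\min\{L_0,L_1,L_{\rm off}\}$. Hence an event of probability $O(1/T)$ contributes $O(1)$, and stopping a run early cannot increase that run's regret.

In Lemmas A.1 and A.2, the level $v$ is $p$ or, when $\gamma<\gamma_c$, one of $\gamma/\delta_{-1}$ and $1-\gamma/\delta_1$. There $z,s,\rho$ refer to the point $f^{-1}(v)$, which lies at distance at least $B^{-2}$ from the ends of $J$.

**Lemma A.1 (Pilot Accuracy).** *With probability $1-O(1/T)$, we have $|\hat z-z|=o(r)$, $\hat s=s(1+O(r))$ and $\hat\rho=\rho(1+O(r))$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function from $n$ samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). Apply it to $\phi$ and to $\phi+2(1-y)$, and apply Hoeffding's inequality to the costs.

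With probability $1-O(1/T)$, the estimate $\hat\gamma$ and the frequencies of all events $\{\phi\in I\}$ and $\{\phi\in I,y=1\}$, for intervals $I$, are then accurate to $\xi=C\sqrt{\ell/n_0}$. Note that $q\le\xi=o(r^3)$.

The pilot criterion, divided by $n_0$, is uniformly within $O(\xi)$ of $H(x)=\mathbb E[(f(\phi)-v)\mathbf 1\{\phi\le x\}]$. By monotonicity of $f$, the difference $H(x)-H(z)$ is non-decreasing as $x$ moves away from $z$. Near $z$ it is at least $c(x-z)^2-O(q)$. Hence $|\hat z-z|=O(\sqrt\xi)=o(r)$.

On each of the two intervals $I$ of length $r$, the mean label is
$$\frac{\int_If\mu}{\int_I\mu}+O(\xi/r)=f(\text{midpoint of }I)+O(r^2).$$
The fraction of scores in $I$ is $r\mu(z)+O(r^2)$. The other two claims follow. □

In Lemmas A.2–A.4 we condition on the past at the start of a run and assume the event of Lemma A.1. Call a schedule *admissible* if it is determined by that past and satisfies, for $t\le T$,
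$$d_t\in\{0\}\cup[d_{\min},2r],\qquad d_t^2N_t=O(T^{0.03}).$$

All schedules used in this paper have $d_t\le N_{t-1}^{-1/2}+w$. Once $N_{t-1}\ge w^{-2}$, the increments of $N_t$ are $O(w)$. So $N_T=O(wT)$ and $d_t^2N_t=O(w^3T)=O(T^{0.03})$.

The two schedules proportional to $N_{t-1}^{-1/2}$ have $N_T=O(T^{2/3})$, so they stay above $d_{\min}$. Thus all narrow-mode schedules are admissible, and the wide-mode schedule is admissible when $d\ge d_{\min}$.

**Lemma A.2 (Tracker Efficiency).** *For an admissible schedule, $e_t=s(z_t-z)$ satisfies*
$$\mathbb Ee_t^2\le\frac{\sigma^2+O(T^{-0.01})}{N_{t-1}}.$$
*Here $\sigma^2=p(1-p)$ in the narrow mode, and $\sigma^2$ is a constant in the wide mode.*

*Proof.* If $d_t=0$, nothing changes. Otherwise $W_t$ lies within $O(r)$ of $z$. Since $q=O(rd_{\min})$,
$$\mathrm P\{\phi_t\in W_t\mid\text{past}\}=(1+O(r))\,\hat\rho d_t.\tag{12}$$

Let $G=s\,(Y_t/\hat s-(\phi_t-z_t))$. On $W_t$ we have $f(\phi_t)-v=s(\phi_t-z)(1+O(r))$. Conditionally on the past and on a score $\phi_t\in W_t$, it follows that
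$$\mathbb EG=e_t+O\big(r(|e_t|+d_t)\big),\qquad \mathbb EG^2\le\sigma^2+O(r).$$
In particular, $e_t\,\mathbb EG\ge(1-Cr)e_t^2-Crd_t^2$.

The projection in (9) cannot increase the distance to $z$. Put $\nu=\hat\rho d_t/N_t=o(1)$. Expanding the square and using $rd_t^2N_t=O(T^{-0.01})$ gives
$$\mathbb Ee_{t+1}^2\le\big(1-(2-Cr)\nu\big)\mathbb Ee_t^2+\frac{\nu}{N_t}\big(\sigma^2+CT^{-0.01}\big).$$

Let $A=(\sigma^2+CT^{-0.01})/(1-Cr)$. We show by induction that $\mathbb Ee_t^2\le A/N_{t-1}$. This holds at $t=1$ because $e_1^2=o(r^2)$. For the inductive step, note that $N_{t-1}=(1-\nu)N_t$ and
$$\frac{1-(2-Cr)\nu}{1-\nu}\le1-(1-Cr)\nu.$$
Substituting into the recursion gives $\mathbb Ee_{t+1}^2\le A/N_t$. □

**Lemma A.3 (Narrow Mode).** *Let $\kappa\ge-r$, and put $A_t(\kappa)=1/N_{t-1}+d_t^2+2\kappa d_t+\kappa_-^2$. Under an admissible schedule, the regret in round $t$ is at most*
$$(1+O(T^{-0.01}))\,\tfrac12\gamma_c\hat\rho A_t(\kappa)+O(r\kappa_-^2+\varepsilon).\tag{13}$$
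*The Kepler schedule satisfies*
$$\sum_{t\le T}\hat\rho A_t(\hat\kappa)\le V(\hat\rho T,\hat\kappa)+O(T^{0.28}).\tag{14}$$

*Proof.* Apply (2) with $e=e_t$ and $d=d_ts/\hat s$, and apply (3) with $d=\kappa_-$. By (12) and Lemma A.2, the regret in round $t$ is at most
$$\tfrac12\gamma_c\hat\rho\Big[A_t+\frac{O(T^{-0.01})}{N_{t-1}}+O(r)\big(d_t^2+|\kappa|d_t+\kappa_-^2\big)\Big]+O(\varepsilon).$$
If $\kappa\ge0$, the last parenthesis is at most $A_t$. If $\kappa<0$, then $A_t=1/N_{t-1}+(d_t-\kappa_-)^2$, so it is $O(A_t+\kappa_-^2)$. In both cases $1/N_{t-1}\le A_t$. This proves (13).

Schedule (10) satisfies $1/N_{t-1}+\hat\kappa_-^2\le1/\hat n+d_t^2+d_{\min}^2$. Therefore
$$\hat\rho A_t(\hat\kappa)\le\hat\rho/\hat n+\hat\rho d_{\min}^2+2(N_t-N_{t-1})\,h(N_{t-1}),$$
where $h(x)=\sqrt{(1/x-1/\hat n+\hat\kappa_-^2)_+}+\hat\kappa$.

If $N_{t-1}\ge\hat n$, the last term is non-positive, because either $d_t=0$ or $h(N_{t-1})\le0$. On $(0,\hat n)$ the function $h$ is non-negative and decreasing. Since $N_t-N_{t-1}\le1$, each remaining round satisfies
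$$(N_t-N_{t-1})h(N_{t-1})\le\int_{N_{t-1}-1}^{N_t-1}h.$$
These intervals do not overlap and lie in $(0,\hat n)$. The total is thus at most $\hat\rho T/\hat n+2\int_0^{\hat n}h+\hat\rho Td_{\min}^2$, which is (14). □

**Lemma A.4 (Wide Mode).** *If $\kappa<0$, $\hat\kappa=(1+o(1))\kappa$ and $d\ge d_{\min}$, the wide mode has regret $O(\ell/d)$.*

*Proof.* Let $a^*<b^*$ be the oracle's thresholds, so that $f(b^*)-f(a^*)=|\kappa|$. Both tracker windows are shorter than $b^*-a^*$. For $|\kappa|\le r$, this follows from $d\le|\hat\kappa|/2$ and Lemma A.1. For $|\kappa|>r$, it follows from $d\le w=o(r)$.

Let $\Delta_t=\max\{|a_t-a^*|,|b_t-b^*|\}$. There are three kinds of suboptimal decision:

- Wrongly accepting 0 requires $a^*<\phi_t\le a_t$.
- Wrongly accepting 1 requires $b_t<\phi_t<b^*$.
- Wrongly offloading requires $\phi_t\in[a^*-\Delta_t,a^*)\cup(b^*,b^*+\Delta_t]$, by the bound on the window lengths.

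By (1), each has gap $O(\Delta_t)$. Together they have probability $O(\Delta_t+q)$. The regret in round $t$ is therefore $O(\mathbb E\Delta_t^2+q^2)$. Now apply Lemma A.2 and sum, using $N_t=N_0+\hat\rho dt$ for each tracker. □

**The Bayesian experiment.** The function $\psi$ in (11) is smooth and satisfies
$$\psi(p)=1,\qquad 0\le\psi(v)\le Cv(1-v),\qquad \psi(v)^2\le\frac{v(1-v)}{p(1-p)}.\tag{15}$$
The last bound is the AM–GM inequality. The map $v\mapsto v+\theta\psi(v)$ is an increasing bijection of $[0,1]$, within $O(|\theta|)$ of the identity in $C^2$. This gives the properties of $f_\theta$ stated after (11).

Draw $\theta$ from the density $T^{1/5}\cos^2(\pi T^{1/5}\theta/2)$ on $|\theta|\le T^{-1/5}$. This prior has Fisher information $I_0=\pi^2T^{2/5}$. Fix any policy, and let $\bar R_t$ be its regret averaged over $\theta$. Let $M_t$ be its conditional probability of offloading in round $t$, given the history before that round.

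For $u\in(\rho(t-1),\rho t]$, define
$$g(u)=\frac{2(\bar R_t-\bar R_{t-1})}{\gamma_c\rho},\qquad m(u)=\frac{M_t}\rho,\qquad x(u)=\int_0^u\mathbb Em.$$
Then $g\ge0$ and $\int_0^{\rho t}g=2\bar R_t/\gamma_c$. Also, $x(\rho t)$ is the expected number of offloads in $t$ rounds.

**Lemma A.5 (Discount Inequality).** *Let $\kappa\ge-r$. For every $u$ and every $d\in[0,r]$ determined by the history before the corresponding round,*
$$g(u)\ge(1-Cr)\Big(\frac1{x(u)+I_0}+\kappa_-^2\Big)+\mathbb E\big[2(\kappa+d)m(u)-(1+Cr)d^2\big]-C\varepsilon.\tag{16}$$

*Proof.* Let $t$ be the round, and let $\hat\theta$ be the posterior mean before it. Write $\mathcal C_\theta$ and $z_\theta$ for the oracle cost and the class boundary under $f_\theta$.

*Repricing.* Given the history, the new score and the action are independent of $\theta$. The costs (1) are affine in $\theta$. So the policy's conditional expected cost equals the cost of its current rule under $f_{\hat\theta}$.

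Split the offloading cost as $\gamma=\gamma_c(1-d)+\gamma_c(\kappa+d)$. The rule then costs at least $\mathcal C_{\hat\theta}(\gamma_c(1-d))+\gamma_c(\kappa+d)M_t$. By (3), this is at least
$$\mathcal C_{\hat\theta}(\gamma_c)-(1+Cr)\rho\gamma_cd^2/2+\gamma_c(\kappa+d)M_t-C\varepsilon.\tag{17}$$

*Estimation error.* By affinity again, $\mathbb E\,\mathcal C_{\hat\theta}(\gamma_c)$ is the expected cost under $f_\theta$ of the rule that thresholds at $z_{\hat\theta}$ and never offloads. We have
$$f_\theta(z_{\hat\theta})-p=(\theta-\hat\theta)\,\psi(f(z_{\hat\theta}))=(\theta-\hat\theta)(1+O(r)).$$
Thus (2), with zero width, gives
$$\mathbb E\,\mathcal C_{\hat\theta}(\gamma_c)\ge\mathbb E\,\mathcal C_\theta(\gamma_c)+(1-Cr)\tfrac12\rho D\,\mathbb E(\theta-\hat\theta)^2-C\varepsilon.\tag{18}$$

*Information.* The van Trees inequality states that $\mathbb E(\theta-\hat\theta)^2\ge1/(\mathbb EI(\theta)+I_0)$, where $I(\theta)$ is the Fisher information of the data. It applies to smooth likelihoods with mean-zero score and absolutely continuous priors that vanish at their endpoints (Gill and Levit, 1995).

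Here the likelihood depends on $\theta$ only through a finite product of Bernoulli factors. Its score is a sum of martingale differences, one for each offload. By (15), each has conditional variance
$$\frac{\psi(f)^2}{f_\theta(1-f_\theta)}\le\frac{1+Cr}{p(1-p)},$$
interpreted as 0 when $f\in\{0,1\}$. Hence
$$\mathbb E(\theta-\hat\theta)^2\ge\frac{(1-Cr)\,p(1-p)}{x(u)+I_0}.\tag{19}$$

Finally, (3) gives $\mathcal C_\theta(\gamma_c)-\mathcal C_\theta(\gamma)\ge(1-Cr)\rho\gamma_c\kappa_-^2/2-C\varepsilon$. Combine this with (17)–(19), use $Dp(1-p)=\gamma_c$, and divide by $\gamma_c\rho/2$. □

## B. Proofs

### B.1. Proof of Lemma 3.1 (Cost of a Window)

Let $Q(a)$ be the expectation of $|f(\phi)-p|$ over the event $\min\{a,z\}<\phi\le\max\{a,z\}$. By (1), the rule costs exactly
$$\mathcal C(\gamma_c)+\gamma_c\kappa\,\mathrm P\{a<\phi\le b\}+\delta_{-1}Q(a)+\delta_1Q(b).$$

The superlevel sets of the integrand of $Q(a)$ are intervals. Replacing the score distribution by $\mu$ therefore changes $Q(a)$ by $O(q|a-z|)$. Since $q|a-z|\le r(a-z)^2+\varepsilon$, condition (a) gives
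$$Q(a)=(1+O(r))\,\tfrac12\rho s^2(a-z)^2+O(\varepsilon).$$
Equation (2) now follows from the identity
$$\delta_{-1}(e-pd)^2+\delta_1(e+(1-p)d)^2=De^2+\gamma_cd^2.$$

The left side of (3) equals
$$\gamma_c\int_0^d\mathrm P\{-pu<f(\phi)-p<(1-p)u\}\,\mathrm du.$$
The integrand is $\rho u(1+O(r))+O(q)$, and $qd\le rd^2+\varepsilon$. This proves (3). □

### B.2. Proof of Lemma 3.2 (Optimal Schedule)

**The minimizer.** Let $\tau(n)=\int_0^n(1/x-1/n+\kappa_-^2)^{-1/2}\mathrm dx$. Rescaling the integral to $[0,1]$ shows that $\tau$ increases continuously from 0 to $\infty$.

The derivative of the expression in (5) is $(\tau(n)+2\kappa_+n^2-S)/n^2$. So $n^*$ is the unique solution of
$$\tau(n^*)+2\kappa_+(n^*)^2=S.\tag{20}$$
The path (6) reaches $n^*$ at time $\tau^*=\tau(n^*)$, and $\tau^*=S$ unless $\kappa>0$.

**Two identities.** On $(0,\tau^*)$, differentiating (6) gives $2d'=-X^{-2}$. Also $d(\tau^*)=\kappa_-$. Together with (20), this yields
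$$\int_u^SX^{-2}\le2(\kappa+d(u)),\qquad\text{with equality for }u\le\tau^*.\tag{21}$$
Multiply by $d(u)=X'(u)$ and integrate. Fubini's theorem gives $\int_0^S1/X=\int_0^S2d(\kappa+d)$. Changing variables from $u$ to $X$ shows that the right side is $V-S/n^*$.

Since $1/X+\kappa_-^2=d^2+1/n^*$ on all of $(0,S]$, we obtain
$$V=\int_0^S\Big(\frac1X+\frac1{n^*}\Big)=\int_0^S\Big(\frac2X-d^2+\kappa_-^2\Big).\tag{22}$$
The integrand of (4) along $X$ is $1/n^*+2d(\kappa+d)$, so $X$ has action $V$.

**Optimality.** For any other path $x$ of finite action, use $x'^2\ge2dx'-d^2$ and $1/x\ge2/X-x/X^2$. By (21) and Fubini's theorem, $\int x/X^2\le\int2(\kappa+d)x'$. By (22), the action of $x$ is at least $V$.

**Bounds.** We have
$$\frac{n/2}{n^{-1/2}+\kappa_-}\le\tau(n)\le\frac\pi2n^{3/2},$$
where the left inequality keeps only $x\ge n/2$. Together with (20) and (22), these give (7).

**The logarithmic limit.** By scaling, take $S=1$ and $\kappa=-a\to-\infty$. Since $\tau(n)\le n/a$, we have $a\le n^*\le Ca$. Put $a_1^2=a^2-1/n^*$. Then (22) gives
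$$V=\frac1{n^*}+\int_0^{n^*}\frac{\mathrm dx}{\sqrt{x+a_1^2x^2}}=\frac1{n^*}+\frac2{a_1}\operatorname{arsinh}\big(a_1\sqrt{n^*}\big)\sim\frac{\ln a^3}a.\qquad\square$$

### B.3. Proof of Theorem 5.1 (Exact Regret)

Write $V=V(S,\kappa)$ with $S=\rho T$. For $\kappa\ge-w$, (7) gives $V\ge c/w$. Hence
$$T^{0.3}+r\kappa_-^2T+\varepsilon T=O(T^{-0.01})\,V.\tag{23}$$

**Upper bound.** The pilot and its failure event cost $O(T^{0.3})$. Sum (13) and use (14) with $\hat\kappa=\kappa$.

In (5), the terms other than $S/n$ have a non-negative sum and do not involve $S$. So $V(\hat\rho T,\kappa)\le(1+O(r))V$. Part (i) now follows from (23).

For $\kappa<-w$, Lemma A.4 with $d=w/2$ gives regret $O(T^{0.3}+\ell/w)=O(T^{0.33})$.

**Lower bound.** Let $X$ and $d$ be as in (6). Put $n_1=T^{0.45}$, which is at most $n^*/2$ by (7), and define $u_0$ by $X(u_0)=n_1$. On $(0,u_0]$ we have $(2X)^{-1/2}\le d\le2X^{-1/2}$. It follows that
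$$u_0\,d(u_0)^2+\int_0^{u_0}\frac1X=O(\sqrt{n_1}).\tag{24}$$

Apply (16) with the deterministic discount $\tilde d(u)=d(\max\{u,u_0\})\le r$. For $u<u_0$, drop the first term of (16), which is non-negative. For $u\ge u_0$, use
$$\frac{1-Cr}{x+I_0}\ge\frac{2(1-Cr)}X-\frac{x+I_0}{X^2}.$$

The terms that depend on the policy have a non-negative total. Indeed, by (21),
$$\int_{u_0}^S\frac x{X^2}=\int_0^Sx'(u)\Big(\int_{\max\{u,u_0\}}^SX^{-2}\Big)\mathrm du\le\int_0^S2(\kappa+\tilde d)\,x'.$$
Using $d^2\le1/X+\kappa_-^2$, we are left with
$$\int_0^Sg\ \ge\ \int_{u_0}^S\Big(\frac2X-d^2+\kappa_-^2\Big)-I_0\int_{u_0}^SX^{-2}-2u_0d(u_0)^2-Cr\int_0^S\Big(\frac1X+\kappa_-^2\Big)-C\varepsilon T.$$

By (22) and (24), the first and third terms together are at least $V-O(\sqrt{n_1})$. Equation (22) also gives $\int_0^S1/X\le V$. So the second term has size at most $(I_0/n_1)V=O(T^{-0.05})V$. The last two terms are covered by the same bound on $\int 1/X$ and by (23).

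Hence $\bar R_T\ge(1-O(T^{-0.01}))R_T^*$. Since $\sup_\theta R_T(\theta)\ge\bar R_T$, part (ii) follows. □

### B.4. Proof of Theorem 5.2 (Unknown Offloading Cost)

Each decision is made before $\Gamma_t$ is seen, so the observed costs are an initial segment of an i.i.d. sequence. By Hoeffding's inequality, with probability $1-O(1/T)$,
$$|\hat\kappa_k-\kappa|\le C\sqrt{\ell/k}\quad\text{for all }k\le T.\tag{25}$$

**Regret of step 3.** Let $\bar k=\min\{k_1,4\ell^2/\kappa^2\}$. Under (25), step 3 stops as soon as $k\ge\bar k$, if not earlier. If $\bar k\le n_0$, it stops immediately. Otherwise $|\kappa|\le2\ell/\sqrt{\bar k}\le r$.

In that case, consider the run without the stopping rule, up to the first time $\bar t$ with $N_{\bar t}\ge4\bar k$. We have $\bar t=O(\bar k^{3/2})=o(T)$. By (12), the conditional offloading probabilities have deterministic lower bounds that sum to at least $3\bar k$. By the Chernoff bound, at least $\bar k$ offloads occur except with probability $e^{-c\bar k}$.

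By (13), the regret of this run is
$$O\big(\sqrt{\bar k}+|\kappa|\bar k+\kappa^2\bar k^{3/2}+\varepsilon T\big)=O(\ell^2\sqrt{k_1})=O(T^{1/3}/\ell).$$
So steps 1–3 cost $o(T^{1/3})$. We now condition on the history at the end of step 3, assuming that Lemma A.1 and (25) hold up to then. Step 4 uses fresh samples.

**Case $\hat\kappa\ne0$.** By (25), $\hat\kappa=(1+O(\ell^{-1/2}))\kappa$, so this case does not occur when $\kappa=0$. Also $|\hat\kappa|\ge c\,\ell^4T^{-1/3}$.

If $\hat\kappa<0$, Lemma A.4 gives regret $O(T^{1/3}/\ell^3)$.

If $\hat\kappa>0$, then $A_t(\kappa)\le(1+o(1))A_t(\hat\kappa)$. By (8), $V(\hat\rho T,\hat\kappa)\le(1+o(1))V(\rho T,\kappa)$. Lemma A.3 then gives regret at most $(1+o(1))R_T^*$, which is $O((1+\lambda)T^{1/3})$ by (8).

**Case $\hat\kappa=0$.** By (25), $|\kappa|\le2\ell/\sqrt{k_1}$, that is, $|\lambda|\le2\ell^4$. We have $A_t(\kappa)\le A_t(0)+2|\kappa|d_t+\kappa^2$ and $N_T=O(T^{2/3})$. Lemma A.3 bounds the regret by
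$$(1+o(1))\tfrac12\gamma_cV(\rho T,0)+O\big((|\lambda|+\lambda^2)T^{1/3}\big).$$

Since $R_T^*\ge cT^{1/3}$ for $\kappa\ge0$, the two cases give all three claims. □

### B.5. Proof of Theorem 5.3 (No Uniform Adaptation)

In this proof, constants may depend on $\lambda_1,\lambda_2$. Subscripts $i=1,2$ refer to the two Bayesian experiments. Let $\mathrm P_i$ be the joint law of $\theta$ and the history, and let $V_i=V(S,\kappa_i)=\Theta(S^{1/3})$.

**The optimal schedules differ.** For fixed $n$, the left side of (20) is strictly increasing in $\kappa$. Hence $\int_0^Sd_1=n_1^*>n_2^*=\int_0^Sd_2$. Each $S^{1/3}d_i(u)$ is a fixed continuous function of $u/S\in(0,1]$. So there are constants $0<\alpha<\beta\le1$ and $h_0>0$ such that
$$d_1-d_2\ge2h\quad\text{on }[\alpha S,\beta S],\qquad h=h_0S^{-1/3}.$$

**Deviating is costly.** For $u$ in this interval, let $E_u=\{m(u)\ge d_2(u)+h\}$. The policy is the same in both experiments, so this is the same event of the history in both.

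Repeat the lower bound of Appendix B.3 with modified discounts on this interval:

- In experiment 2, use $d_2+h\mathbf 1_{E_u}$. On $E_u$, the bracket in (16) increases by $2hm-(1+Cr)(2d_2h+h^2)\ge h^2/2$.
- In experiment 1, use $d_1-h\mathbf 1_{E_u^c}$. On $E_u^c$ we have $m\le d_1-h$, so the bracket increases by $-2hm+(1+Cr)(2d_1h-h^2)\ge h^2$.

Therefore
$$\sum_{i=1}^2\Big(\int_0^Sg_i-V_i\Big)\ge\frac{h^2}2\int_{\alpha S}^{\beta S}\big(\mathrm P_1(E_u^c)+\mathrm P_2(E_u)\big)\,\mathrm du-o(S^{1/3}).\tag{26}$$

**The two costs cannot be distinguished.** If $\int_0^Sg_2>2V_2$, we are done. Otherwise apply (16) with the constant discount $(|\lambda_2|+1)S^{-1/3}$. This gives $x_2(S)=O(S^{2/3})$.

The two Bernoulli laws have divergence $O(S^{-2/3})$, since $0<\gamma_c<1$. By the chain rule, $\mathrm{KL}(\mathrm P_2\Vert\mathrm P_1)=O(1)$. The inequality of Bretagnolle and Huber (1979) states that, for every event $E$,
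$$\mathrm P_1(E^c)+\mathrm P_2(E)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathrm P_2\Vert\mathrm P_1)\big).$$
So the right side of (26) is at least $cS^{1/3}$. At least one $i$ then has $\int_0^Sg_i\ge(1+c_0)V_i$. □

### B.6. Proof of Theorem 5.4 (Uncertain Horizon)

Let $a=(9/8)^{1/3}$, so that $9/(2a)=9^{2/3}$.

**Upper bound.** By convexity,
$$N_t^{3/2}-N_{t-1}^{3/2}\ge\tfrac32\sqrt{N_{t-1}}\,\hat\rho d_t=\frac{3\hat\rho}{2\sqrt2}.$$
Thus $N_t\ge a(\hat\rho t)^{2/3}$. Since $A_t(0)=3/(2N_{t-1})$, we get
$$\sum_{j\le t}\hat\rho A_j(0)\le\frac9{2a}(\hat\rho t)^{1/3}+O(1).$$
Now apply (13). The pilot and the additive errors cost $O(T^{0.3})$, which is $o(t^{1/3})$ for $t\ge T^{0.95}$.

**Lower bound.** We may assume $K\le9^{2/3}$. Put $S_0=\rho\lceil T^{0.95}\rceil$ and $\Lambda=\ln(S/S_0)$, so that $\Lambda\to\infty$.

The hypothesis and the concavity of $u^{1/3}$ give $\int_0^ug\le Ku^{1/3}$ on $[S_0,S]$. Integration by parts yields
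$$\int_{S_0}^Sg(u)\,u^{-1/3}\,\mathrm du\le K+K\Lambda/3.\tag{27}$$
Applying (16) on $[0,S_0]$ with $d=S_0^{-1/3}$ also gives $x(S_0)=O(S_0^{2/3})$.

Let $Z(u)=au^{2/3}$. On $[S_0,S]$, apply (16) with $d=Z'$, and bound $1/(x+I_0)$ by its tangent at $Z$ as in Appendix B.3. After weighting by $u^{-1/3}$, the terms involving $r$, $I_0$ and $\varepsilon$ integrate to $o(1)$. Hence
$$\int_{S_0}^Sg\,u^{-1/3}\ge\int_{S_0}^Su^{-1/3}\Big(\frac2Z-Z'^2\Big)+\int_{S_0}^Su^{-1/3}\Big(2Z'x'-\frac x{Z^2}\Big)-o(1).$$

The first integral equals $3\Lambda/(2a)$. Because $a^3=9/8$, the second integrand is the derivative of $2u^{-1/3}Z'x$. Its integral is therefore at least $-\frac43aS_0^{-2/3}x(S_0)=-O(1)$.

Comparing with (27) gives $K\ge9/(2a)-O(1/\Lambda)=9^{2/3}-o(1)$. □
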